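# Minimax-Optimal Adaptation with Approximately Shared Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhong, Pan and Lei (2024) model multi-source domain adaptation by a common nonlinear representation whose coefficients are drawn from a Gaussian meta-distribution in each environment. Their main theorem bounds the target excess risk by $O(n_2^{-1/2})$, where $n_2$ is the target sample size. We compare the learner with the oracle that knows both the representation and the meta-distribution, and we determine the minimax gap up to universal constants. With $D$ features and $E$ source environments, our estimator has risk at most $1+O(D/E)$ times the oracle risk, plus an explicit representation error. It needs no feature dominance, eigengap, uniform covariance concentration or lower bound on the task variances. The optimal representation error is not monotone in $n_2$: it can be flat, then increasing, then flat again, and only then decreasing. The increase is caused by approximately shared features. A second pair of matching bounds, for frozen representations, identifies when finetuning the representation improves the rate.

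## 1 Introduction

Source domains can tell a learner which features matter and how much the effect of each feature changes between domains. A feature with a constant effect can be reused without target labels, while one with a volatile effect must be refitted. Between these extremes lie the *approximately shared* features of Zhong, Pan and Lei (2024), whose effect varies only a little.

Their model has $D$ features, of which $k$ are content features (invariant or approximately shared) and the rest are environmental. The learner has $n_1$ samples from each of $E$ source environments and $n_2$ target samples. Their main theorem bounds the target excess risk by

$$\sigma\sqrt{\overline{\mathcal C'}_{\rm env}/n_2}+\sigma\sqrt{k/n_2}+\sigma\sqrt{\Big(\sigma\sqrt{\mathcal C_{\rm cont}/(n_1E)}+\mathcal C_{\rm env}\Big)\Big/n_2},\tag{1}$$

where the $\mathcal C$'s measure the size of the two groups of features. It assumes dominance of content features, task diversity, and point-wise and uniform concentration of feature covariances. The bound decays at the slow rate $n_2^{-1/2}$. It also charges for invariant features even when the source data are unlimited. This leaves a basic question:

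*How close can a learner come to one that already knows the features and their variability, and when do target samples help to close the gap?*

**Our contribution.** Let $\mathrm{ER}^*$ be the risk of this oracle. Let $H$ be the entropy of the representation class plus a term of order $D^2$, and set

$$\mathrm{RE}:=\frac{H}{n_1E}+\min\Big\{\frac{n_2H}{n_1^2E},\ \frac1{n_1}\sqrt{\frac{kH}{E}}\Big\}.\tag{2}$$

At any fixed confidence level, our estimator has excess risk at most

$$\Big(1+\frac{CD}{E}\Big)\mathrm{ER}^*+C\sigma^2\min\Big\{\mathrm{RE},\frac H{n_2}\Big\}$$

(Theorem 3.5). The constant $C$ does not depend on the signal-to-noise ratio or on any condition number. Every term is optimal up to a constant (Theorem 3.6). For methods that freeze the representation after pretraining, the minimum is replaced by $\mathrm{RE}$, again with matching bounds.

The main idea is to estimate the square root of the noisy covariance of the source regression functions. Its error pools all $n_1E$ samples whatever the spectrum, and it converts sharply from the source noise level to the target noise level.

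### 1.1 Related Works

**Nonlinear representation learning.** Tripuraneni, Jordan and Jin (2020) give transfer bounds under task diversity. The closest fast rates for general classes are those of Du et al. (2021) and Zhang et al. (2024). Up to diversity coefficients and logarithms, they read

$$\sigma^2\Big(\frac D{n_2}+\frac D{n_1}+\frac H{n_1E}\Big).\tag{3}$$

In Du et al., the term $D/n_1$ is contained in a Gaussian width. These papers allow non-Gaussian coefficients, and Zhang et al. also allow heterogeneous and dependent inputs, which we do not treat. In the present model our bound is never larger than (3) in order. Unlike (3), it converges to the oracle risk as $E\to\infty$ and to zero as $n_2\to\infty$. Chua, Lei and Lee (2021) study finetuning when the representation differs between tasks. Their linear bound also takes the best of several rates, one of which ignores the sources.

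**Subspace estimation.** The squared error of estimating a shared linear subspace contains a second-order term $d/(\lambda^2n_1^2E)$, where $\lambda$ is the weakest task variance (Cai and Zhang, 2018; Niu et al., 2024; Cai, Chakraborty and Kpotufe, 2026). Cai, Li and Ma (2021) treat general families of subspaces through metric entropy. The second term of (2) has the same origin. Subspace bounds degenerate as $\lambda\to0$, whereas our prediction bound is uniform over the spectrum.

**Empirical Bayes.** A relative cost of order $D/E$ for learning a Gaussian prior goes back to Efron and Morris (1972). For linear regression, Konobeev, Kuzborskij and Szepesvári (2021) characterize the transfer risk when the prior covariance is known. Jin, Balasubramanian and Paul (2024) study its estimation in high-dimensional asymptotics. The features are given in these works. Bounding the regret by a divergence between marginal laws is a standard step (Jiang and Zhang, 2009; Chen and Wu, 2026).

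**Techniques.** Our pretraining objective is a min–max comparison of pairs in the tradition of Le Cam (1973) and Birgé (1983). Discarded environments are handled by a resilience property, as in Steinhardt, Charikar and Valiant (2018). We equalize noise covariances by randomization; Cai, Chakraborty and Kpotufe use whitening for a similar purpose. The finetuning rule is a form of Lepski's (1990) method.

### 1.2 Notations

The symbols $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean or spectral norm and the Frobenius norm. Adjoints are written $\top$. For a distribution $\nu$, $\|f\|_\nu$ is the $L^2(\nu)$ norm. We write $\|f\|_e$ for the root mean square of $f$ over the inputs of environment $e$, and $q$ for the empirical distribution of all $n_1E$ source inputs. The constants $c,C,C_0,C_1$ and those hidden in $\lesssim$ are universal.

## 2 Methodology

### 2.1 Data Generation Process

Let $\Phi$ be a class of maps $\phi:\mathcal X\to\mathbb R^D$ with coordinates in $L^2(p)$. Write $V_\phi$ for the linear span of the coordinates of $\phi$. Environments $1,\dots,E$ are sources and $E+1$ is the target. For some $\phi^*\in\Phi$, the samples of environment $e$ follow

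$$y=f_e(x)+z,\quad f_e=\langle\phi^*,\theta^{*e}\rangle,\quad x\sim p,\quad z\sim\mathcal N(0,\sigma^2),\quad\theta^{*e}\sim\mathcal N(\mu,\Lambda).$$

All inputs, noises and coefficient vectors are independent. The noise level $\sigma$ is known, while $p,\phi^*,\mu,\Lambda$ are unknown. Zhong, Pan and Lei take $\mu=(\theta^*,0)$ and a diagonal $\Lambda$ with a content block $\Lambda_{11}$ and an environmental block $\Lambda_{22}$. We allow any $\mu$ and any $\Lambda\succeq0$.

Put $\Gamma_\nu=\Lambda^{1/2}\mathbb E_\nu[\phi^*\phi^{*\top}]\Lambda^{1/2}$. The eigenvalues $\lambda_1,\dots,\lambda_D$ of $\Gamma_p$ are the variances of the regression function across environments. Let $k\in\{1,\dots,D\}$ be any integer such that

$$\text{at most }k\text{ of the }\lambda_j\text{ are smaller than }\sigma^2/n_1.\tag{4}$$

The choice $k=D$ is always valid. By interlacing, the number of content features is valid whenever the environmental block of $\Gamma_p$ is $\succeq(\sigma^2/n_1)I$. The algorithm does not need to know $k$.

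The target excess risk is $\mathrm{ER}(f)=\frac12\|f-f_{E+1}\|_p^2$. Let $\mathbb E_T$ average over $\theta^{*E+1}$ and the target noise, with everything else fixed. The oracle predictor $f^{\rm or}$ is the posterior mean of $f_{E+1}$ given the target data and $(\phi^*,\mu,\Lambda)$. Its risk is

$$\mathrm{ER}^*:=\mathbb E_T\mathrm{ER}(f^{\rm or})=\tfrac12\operatorname{Tr}\big(\Gamma_p(I+n_2\sigma^{-2}\Gamma_{E+1})^{-1}\big),\tag{5}$$

where $\Gamma_{E+1}$ uses the empirical target distribution. By orthogonality of the posterior mean, every estimator satisfies

$$\mathbb E_T\mathrm{ER}(\hat f)=\mathrm{ER}^*+\tfrac12\mathbb E_T\|\hat f-f^{\rm or}\|_p^2.\tag{6}$$

### 2.2 The Meta-Representation Learning Algorithm

The algorithm receives a finite family $\mathcal V\subseteq\{V_\phi:\phi\in\Phi\}$, a number $\delta\in(0,1)$, and the numbers $H,\kappa$ of Section 3. Set

$$t=\log\frac1\delta,\qquad s_1=\frac{2\sigma^2}{n_1},\qquad\eta^2=\frac{\sigma^2H}{n_1E},\qquad\alpha=\frac{C_1(D+t)}E,\qquad b=\Big\lfloor\frac{4\kappa H}{n_1}\Big\rfloor .$$

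Function spaces carry the inner product of $L^2(q)$. A *prior on $V$* is a pair $g=(m,\Psi)$ with $m\in V$ and $\Psi:\mathbb R^D\to V$ linear. It represents the law of $m+\Psi\xi$ for $\xi\sim\mathcal N(0,I_D)$, and its covariance is $K=\Psi\Psi^\top$. The true prior $g^*=(m^*,\Psi^*)$ lives on $V^*=V_{\phi^*}$, with $m^*=\langle\phi^*,\mu\rangle$ and $\Psi^*\xi=\langle\phi^*,\Lambda^{1/2}\xi\rangle$. Thus $f_e=m^*+\Psi^*\xi_e$ for independent standard Gaussian vectors $\xi_e$.

The sources reveal only empirical moments of the prior. To allow for this, let $\mathcal U$ be the compact set of pairs $(u,M)$ with $\|u\|\le1$ and $\frac12I\preceq M\preceq2I$ such that

$$\|Lu\|^2+\|L(M-I)\|_F^2\le\alpha(\|L\|_F^2+b)\quad\text{for every matrix }L\text{ with }\|L\|\le1.\tag{7}$$

Define the neighborhood $\mathcal B(g)=\{(m+\Psi u,\Psi M^{1/2}):(u,M)\in\mathcal U\}$.

**Source Pretraining:** For each space $W=V+V'$ with $V,V'\in\mathcal V$, do the following.

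1. Keep the environments $S_W=\{e\le E:\|f\|_e^2\ge\frac12\|f\|_q^2\text{ for all }f\in W\}$.
2. For each $e\in S_W$, compute the least-squares fit in $W$. Its noise covariance is known and is $\preceq s_1I$. Add independent Gaussian noise so that this covariance becomes exactly $s_1I$.
3. Let $m_W$ and $C_W$ be the empirical mean and covariance of the resulting vectors, both normalized by $|S_W|$.

For a prior $g$ on a subspace of $W$, put

$$\Delta_W(g)^2=\|m-m_W\|_q^2+\|(K+s_1I)^{1/2}-C_W^{1/2}\|_F^2 .$$

Choose $\hat V\in\mathcal V$ and a prior $\hat g=(\hat m,\hat\Psi)$ on $\hat V$ that minimize, to within $\eta$, the objective

$$(V,g)\longmapsto\max_{V'\in\mathcal V}\ \min_{g'\in\mathcal B(g)}\ \Delta_{V+V'}(g').\tag{8}$$

The objective is continuous in $g$, so the choice can be made measurably from a countable dense set. If some $S_W$ is empty, the output is arbitrary.

**Target Finetuning:** Let $(X,y)$ be the target data. First fit a ridge head on the frozen representation:

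$$\hat f_{\rm fr}=\hat m+\hat\Psi\hat\xi,\qquad\hat\xi=\operatorname*{argmin}_{\xi}\ \|y-(\hat m+\hat\Psi\xi)(X)\|^2+\sigma^2\|\xi\|^2.$$

Let $\tilde f$ be a least-squares fit to the target data over $\bigcup_{V\in\mathcal V}V$. Output $\hat f=\tilde f$ if

$$n_2\ge\max\{n_1\sqrt E,\ 2\kappa H\}\quad\text{and}\quad\|\hat f_{\rm fr}-\tilde f\|_{E+1}>48\sigma\sqrt{H/n_2}.\tag{9}$$

Otherwise output $\hat f=\hat f_{\rm fr}$.

## 3 Theoretical Analysis

The first assumption defines the complexity of the class.

**Assumption 3.1 (Complexity).** We have $H\ge D(D+t)+\log|\mathcal V|$, and some $V_0\in\mathcal V$ satisfies

$$\mathbb E\min_{h\in V_0}\|f_1-h\|_p^2\le\frac{\delta\sigma^2H}{n_1E+n_2}.$$

If $\Phi$ has finitely many spans, take all of them. Otherwise take a net. For example, suppose $\phi_w$ is $L$-Lipschitz from the unit ball of $\mathbb R^P$ to $L^2(p;\mathbb R^D)$, and $\|\mu\|^2+\operatorname{Tr}\Lambda\le B^2$. Then one can take

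$$H=D(D+t)+P\log\big(1+2LB\sigma^{-1}\sqrt{(n_1E+n_2)/\delta}\big).$$

**Assumption 3.2 (Point-wise concentration).** Fix any $\phi,\phi'\in\Phi$, any $0\le\tau\le2H+\log E$ and any $n\ge\kappa(D+\tau)$. With probability at least $1-\exp(-\tau)$, the empirical distribution $\hat p$ of $n$ samples from $p$ satisfies

$$0.9\|f\|_p^2\le\|f\|_{\hat p}^2\le1.1\|f\|_p^2\quad\text{for all }f\in V_\phi+V_{\phi'}.\tag{10}$$

This is the point-wise assumption of Du et al. and of Zhong, Pan and Lei, with its sample size expressed through $\kappa$. Since $\tau$ is bounded, their assumption always yields a finite $\kappa$. If every such $f$ has sub-Gaussian norm $O(\|f\|_p)$, then $\kappa=O(1)$ (Vershynin, 2012, Theorem 5.39).

We require the sample sizes

$$E\ge C_0(D+t),\qquad n_1\ge C_0\kappa(D+\log E+H/E),\qquad n_2\ge\kappa(D+t),\tag{11}$$

where $C_0$ is sufficiently large. No single environment needs $H$ samples.

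**Definition 3.3 (Smoothed distance between priors).** For $s\ge0$,

$$d_s(g,g')^2=\|m-m'\|_q^2+\|(K+sI)^{1/2}-(K'+sI)^{1/2}\|_F^2.$$

This distance satisfies the triangle inequality. It can be computed in any subspace of $L^2(q)$ that supports both priors.

**Theorem 3.4 (Source environment guarantee).** Suppose Assumptions 3.1 and 3.2 and condition (11) hold. With probability at least $1-8\delta$, there are $g'\in\mathcal B(\hat g)$ and $g''\in\mathcal B(g^*)$ with

$$d_{s_1}(g',g'')^2\lesssim\frac{\sigma^2H}{n_1E}.$$

The environmental features leave no residual error here. The cost $\sigma^2D/n_1$ of fitting each head separately is also absent.

**Theorem 3.5 (Target environment guarantee).** Under the same conditions, the following hold with probability at least $1-11\delta$ over the source data, the added noise and the target inputs:

$$\text{(a)}\quad\mathbb E_T\mathrm{ER}(\hat f_{\rm fr})\le\Big(1+C\frac{D+t}E\Big)\mathrm{ER}^*+C\sigma^2\,\mathrm{RE},$$

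$$\text{(b)}\quad\mathbb E_T\mathrm{ER}(\hat f)\le\Big(1+C\frac{D+t}E\Big)\mathrm{ER}^*+C\sigma^2\min\Big\{\mathrm{RE},\frac H{n_2}\Big\},$$

$$\text{(c)}\quad\mathrm{ER}^*\le\sum_{j=1}^D\min\Big\{\lambda_j,\frac{\sigma^2}{n_2}\Big\}.$$

By (c), an invariant feature adds nothing to the oracle risk. An approximately shared feature adds at most its variance, and an environmental feature adds at most $\sigma^2/n_2$.

Call an estimator *frozen* if its output lies in a span $V_\phi$ selected from the source data alone.

**Theorem 3.6 (Lower bound).** Let $1\le k<D$, $H\ge2D^2$ and $E,n_1,n_2\ge C_0D$. There are a distribution $p$ and a class $\Phi$ with at most $\exp(H/2)$ spans, satisfying Assumption 3.2 with a universal $\kappa$, for which the following holds. For every estimator $\hat f$ there is an instance $(\phi^*,\mu,\Lambda)$ satisfying (4) such that, with probability at least $1/3$,

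$$\mathbb E_T\mathrm{ER}(\hat f)-\mathrm{ER}^*\ge c\sigma^2\Big(\frac{D^2}{n_2E}+\min\Big\{\mathrm{RE},\frac H{n_2}\Big\}\Big).$$

For frozen estimators, the minimum can be replaced by $\mathrm{RE}$.

Take $\delta=1/40$ and $H\ge2D(D+t)$. Since $\mathrm{ER}^*\le\sigma^2D/n_2$, Theorems 3.5 and 3.6 then match up to universal constants whenever both apply.

**Remark 3.7 (Four regimes).** For $H\le kE$, the optimal representation error is as follows.

| Target sample size | Order of $\min\{\mathrm{RE},H/n_2\}$ |
|---|---|
| $n_2\le n_1$ | $H/(n_1E)$ |
| $n_1\le n_2\le n_1\sqrt{kE/H}$ | $n_2H/(n_1^2E)$ |
| $n_1\sqrt{kE/H}\le n_2\le n_1\sqrt{HE/k}$ | $\sqrt{kH/E}\,/\,n_1$ |
| $n_2\ge n_1\sqrt{HE/k}$ | $H/n_2$ |

In the two middle rows, the hard instances have content variances strictly between $0$ and $\sigma^2/n_1$. Such features are too stable to be located from their variation across the sources. The oracle nevertheless benefits more from them as $n_2$ grows, so the gap to the oracle widens. For $H>kE$ the error is of order $H/(n_1E+n_2)$.

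In both cases, finetuning the representation improves the order of the minimax gap exactly when $n_2\gg n_1\min\{E,\sqrt{HE/k}\}$. In particular, it cannot do so in the few-shot regime $n_2\le n_1$.

**Remark 3.8 (Comparison with earlier bounds).** The AM–GM inequality gives $\mathrm{RE}\lesssim H/(n_1E)+k/n_1$, so Theorem 3.5 implies the rate (3). It also gives risk $O(\sigma^2H/n_2)$, in place of the $n_2^{-1/2}$ rate in (1).

The bound (1) has no term for the size of $\Phi$, so it must be read with the class fixed. To see this, take Instance I of Appendix B with $D=2$, $k=1$, $\sigma=\Lambda_{22}=1$, a large constant $E$, and $n_1=n_2=CH\to\infty$. All parameters of (1) other than the sample sizes remain of constant order, and uniform concentration holds by a union bound. Yet every estimator has risk bounded away from zero, with probability at least $1/3$, on some such instance.

## 4 Conclusion

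We have determined the minimax cost of not knowing the representation and the meta-distribution in the model of approximately shared features. The bounds show which features are hard to transfer and how many target samples are needed before finetuning the representation helps. The result is statistical, and we do not claim that (8) can be solved efficiently. The lower bound is a worst case over classes of a given entropy, so particular classes may be easier.

## A General nonlinear representations

We identify functions that agree $p$-almost everywhere. Only finitely many finite-dimensional spaces occur, so almost surely such functions also agree at all sample points. The standard facts used below are stated in Appendix C.

### A.1 Changing the noise level

Let $(a_i,v_i)$ and $(a'_j,v'_j)$ be complete orthonormal eigensystems of $K$ and $K'$. The matrix $w_{ij}=\langle v_i,v_j'\rangle^2$ is doubly stochastic. Evaluating the Frobenius norm between the two bases gives

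$$d_s(g,g')^2=\|m-m'\|_q^2+\sum_{i,j}w_{ij}\,\pi_s(a_i,a'_j)^2,\qquad\pi_s(a,a')=\big|\sqrt{a+s}-\sqrt{a'+s}\big|.\tag{12}$$

**Lemma A.1.** Let $g,g'$ be priors and $s,s'>0$.

(i) We have $d_{s'}\le d_0$ and $d_{s'}^2\le\max\{1,s/s'\}\,d_s^2$.

(ii) If one of the two covariances has at least $D-k$ eigenvalues $\ge s/8$, then $d_0^2\lesssim d_s^2+\sqrt{ks}\,d_s$.

*Proof.* We have $\pi_s=|a-a'|/(\sqrt{a+s}+\sqrt{a'+s})$. Part (i) follows from this and $a+s\le\max\{1,s/s'\}(a+s')$.

For (ii), suppose the hypothesis holds for $K$, and put $\gamma=s/16$. Both covariances have rank at most $D$. Hence $K$ has at most $k$ eigenvalues in $(0,\gamma)$. Let $k'$ be the corresponding number for $K'$.

Set $I=\{i:a_i\ge2\gamma\}$ and $J=\{j:a'_j\ge\gamma\}$. Then $|J|\le D-k'$, and

$$\sum_{i\in I,\,j\notin J}w_{ij}\ge|I|-|J|\ge k'-k.$$

On these pairs, $\pi_s\ge\sqrt{s+2\gamma}-\sqrt{s+\gamma}\ge\sqrt s/48$. Therefore $k'\le k+48^2d_s^2/s$.

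Now split the sum for $d_0^2$ in (12). If $\max\{a_i,a'_j\}\ge\gamma$, then $\pi_0^2\le68\pi_s^2$. If $0<\max\{a_i,a_j'\}<\gamma$, then $\pi_0^2\le|a_i-a_j'|\le3\sqrt s\,\pi_s$. The pairs of the second kind have total weight at most $k+k'$. By Cauchy–Schwarz they contribute at most

$$3\sqrt{s(k+k')}\,d_s\le3\sqrt{2ks}\,d_s+144d_s^2.$$

The remaining pairs contribute zero. ∎

### A.2 Proof of Theorem 3.4

For $Y\in\mathbb R^{w\times N}$, define

$$\mathcal M(Y)=\big(Y\mathbf 1/N,\ (YP_{\mathbf 1}^\perp Y^\top/N)^{1/2}\big),\qquad P_{\mathbf 1}^\perp=I-\mathbf 1\mathbf 1^\top/N.$$

This is the mean of the columns together with the square root of their covariance. Give such pairs the Euclidean product norm. Fact C.1 yields

$$\|\mathcal M(Y)-\mathcal M(Y')\|^2\le\tfrac2N\|Y-Y'\|_F^2.\tag{13}$$

We use two lemmas, proved in Section A.4.

**Lemma A.2.** Let $N\ge2w+1$. Let $F\in\mathbb R^{w\times N}$ be fixed, with column mean $m_F$ and covariance $K_F$. Let $Z$ have independent standard Gaussian entries. With probability at least $1-\exp(-\tau)$,

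$$\big\|\mathcal M(F+\sqrt sZ)-\big(m_F,(K_F+sI)^{1/2}\big)\big\|\le\sqrt{2s/N}\,\big(2w+\sqrt{2\tau}\big).$$

**Lemma A.3.** Let $u_S$ and $M_S$ be the empirical mean and covariance of $(\xi_e)_{e\in S}$. For suitable $C_0,C_1$, with probability at least $1-4\delta$, we have $(u_S,M_S)\in\mathcal U$ for every $S\subseteq\{1,\dots,E\}$ with $|S|\ge E-b$.

By (11), $b\le4E/C_0$. We may therefore assume $E-b\ge E/2\ge4D+1$ and $\alpha\le1$.

**The inputs.** We have $n_1E\ge\kappa(D+2H)$ and $(|\mathcal V|+1)^2\exp(-2H)\le\delta$. So, except with probability $\delta$,

$$q\text{ satisfies (10) on }V+V'\text{ for all }V,V'\in\mathcal V\cup\{V^*\}.\tag{14}$$

Fix $W=V+V'$ and put $v=\min\{n_1/(2\kappa),2H\}$. Since $n_1\ge\kappa(D+\log E+v)$, each source environment violates (10) on $W$ with probability at most $\exp(-v)/E$, independently of the others. The probability of more than $b$ violations is at most $\exp(-(b+1)v)\le\exp(-2H)$. Under (14), an environment that satisfies (10) belongs to $S_W$. Thus, except with a further probability $\delta$, we have $|S_W|\ge E-b$ for every $W$.

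**The approximation error.** Let $\Pi$ be the $L^2(p)$ projection onto $V_0$. Put $r_e=f_e-\Pi f_e$ and $g^0=(\Pi m^*,\Pi\Psi^*)$. By Assumption 3.1 and Markov's inequality, except with probability $\delta$,

$$\frac1E\sum_{e\le E}\big(\|r_e\|_e^2+\|r_e\|_q^2\big)\le2\eta^2.\tag{15}$$

For a prior $g$ write $g_S=(m+\Psi u_S,\Psi M_S^{1/2})$. Its mean and covariance are the empirical mean and covariance of $(m+\Psi\xi_e)_{e\in S}$. On the event of Lemma A.3, $g_{S_W}\in\mathcal B(g)$ for all $g$ and $W$.

**Spaces that contain $V_0$.** Let $W=V+V_0$. For $e\in S_W$, step 2 of pretraining produces

$$\Pi f_e+\tilde r_e+\sqrt{s_1}Z_e.$$

Here $\tilde r_e$ is the least-squares fit of $r_e$ in $W$, so $\|\tilde r_e\|_q^2\le2\|\tilde r_e\|_e^2\le2\|r_e\|_e^2$. Given the inputs and coefficients, the $Z_e$ are independent standard Gaussian vectors in $W$.

Remove the $\tilde r_e$ using (13) and (15). Then apply Lemma A.2 with $w\le2D$ and $\tau=H$, and take a union bound over $V$. Since $D^2\le H$, except with probability $\delta$,

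$$\Delta_W(g^0_{S_W})\lesssim\eta\quad\text{for all }W=V+V_0,\ V\in\mathcal V.\tag{16}$$

**The minimizer.** By (16), the objective (8) is $O(\eta)$ at $(V_0,g^0)$, and hence also at $(\hat V,\hat g)$. Take $V'=V_0$, $W=\hat V+V_0$ and $S=S_W$. Some $g'\in\mathcal B(\hat g)$ has $\Delta_W(g')\lesssim\eta$, so

$$d_{s_1}(g',g_S^0)\le\Delta_W(g')+\Delta_W(g_S^0)\lesssim\eta.$$

Put $g''=g_S^*\in\mathcal B(g^*)$. Lemma A.1(i), (13) and (15) give

$$d_{s_1}(g^0_S,g'')^2\le d_0(g_S^0,g'')^2\le\frac2{|S|}\sum_{e\in S}\|r_e\|_q^2\lesssim\eta^2.$$

The triangle inequality proves the claim. The failure probabilities sum to $8\delta$. ∎

### A.3 Proof of Theorem 3.5

Work on the event of Section A.2. The space $\hat V$ is independent of the target inputs. So, except with probability $\delta$, they satisfy (10) on $W=\hat V+V^*$. In particular $\Gamma_{E+1}\succeq0.9\Gamma_p$, and (5) gives part (c).

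Let $U:W\to\mathbb R^{n_2}$ be evaluation at the target inputs. By (10) and (14), $0\prec U^\top U\preceq2n_2I$. Put $s_2=\sigma^2/(2n_2)$ and abbreviate $d_s=d_s(g',g'')$.

**From the source noise level to the target noise level.** We have $K''\succeq K^*/2$. The nonzero eigenvalues of $K^*$ are those of $\Gamma_q\succeq0.9\Gamma_p$. By (4), $K''$ has at least $D-k$ eigenvalues that are at least $0.45\sigma^2/n_1\ge s_1/8$. Theorem 3.4 and Lemma A.1 give

$$d_0^2\lesssim\eta^2+\sqrt{ks_1}\,\eta,\qquad d_{s_2}^2\lesssim\min\{(1+n_2/n_1)\eta^2,\ d_0^2\}\lesssim\sigma^2\mathrm{RE}.\tag{17}$$

**Reduction to marginal covariances.** For a prior $g$ on $W$, put

$$A_g=UKU^\top+\sigma^2I,\qquad\mathrm{df}(g)=\operatorname{Tr}(UKU^\top A_g^{-1}).$$

Write $\hat A,A',A'',A_*$ for the matrices of $\hat g,g',g'',g^*$. For positive definite $A,B$, define

$$\mathsf J(A,B)=\|A^{-1/2}(A-B)B^{-1/2}\|_F.$$

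If $\nu_i$ are the eigenvalues of $A^{-1}B$, then $\mathsf J^2=\sum_i(\nu_i^{1/2}-\nu_i^{-1/2})^2$. Hence $\mathsf J$ is symmetric and invariant under congruence, and

$$\|A^{-1/2}B^{1/2}\|\le1+\mathsf J(A,B).\tag{18}$$

The next lemma, proved in Section A.4, replaces the triangle inequality.

**Lemma A.4.** If $\frac12A'\preceq A\preceq2A'$, then $\mathsf J(A,B)\le2\mathsf J(A,A')+3\mathsf J(A',B)$ for every $B\succ0$.

The posterior mean under $g$ has fitted values $y-\sigma^2A_g^{-1}(y-Um)$. Both $\hat f_{\rm fr}$ and $f^{\rm or}$ are posterior means, so

$$U(\hat f_{\rm fr}-f^{\rm or})=\sigma^2\hat A^{-1}\big[(\hat A-A_*)A_*^{-1}(y-Um^*)+U(\hat m-m^*)\big].$$

Under $\mathbb E_T$ we have $y\sim\mathcal N(Um^*,A_*)$. Since $\hat A\succeq\sigma^2I$,

$$\mathbb E_T\|\hat f_{\rm fr}-f^{\rm or}\|_{E+1}^2\le\frac{\sigma^2}{n_2}(T_1^2+T_2^2),\tag{19}$$

where $T_1=\mathsf J(\hat A,A_*)$ and $T_2=\|\hat A^{-1/2}U(\hat m-m^*)\|$.

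**Estimation of $T_1$.** We pass through the chain $\hat g,g',g'',g^*$. First let $\bar g\in\mathcal B(g)$ correspond to $(u,M)\in\mathcal U$. Then $\frac12A_g\preceq A_{\bar g}\preceq2A_g$. The matrix $L=A_g^{-1/2}U\Psi$ satisfies $\|L\|\le1$ and $\|L\|_F^2=\mathrm{df}(g)$. Also $\|A_{\bar g}^{-1/2}U\Psi\|\le\sqrt2$. By (7),

$$\mathsf J(A_g,A_{\bar g})^2+\|A_g^{-1/2}U(\bar m-m)\|^2\le2\|L(M-I)\|_F^2+\|Lu\|^2\le2\alpha(\mathrm{df}(g)+b).\tag{20}$$

For the middle link, note that

$$U^\top A_g^{-1}U=\big(K+\sigma^2(U^\top U)^{-1}\big)^{-1}\preceq(K+s_2I)^{-1}.$$

Put $\Delta=K'-K''$ and expand in the eigenbases of $K'$ and $K''$, as in (12):

$$\mathsf J(A',A'')^2\le\operatorname{Tr}\big((K'+s_2I)^{-1}\Delta(K''+s_2I)^{-1}\Delta\big)=\sum_{i,j}\frac{w_{ij}(a_i'-a_j'')^2}{(a_i'+s_2)(a_j''+s_2)}\le\frac{4d_{s_2}^2}{s_2}.$$

Two applications of Lemma A.4 now give

$$T_1^2\lesssim\alpha\big(\mathrm{df}(\hat g)+\mathrm{df}(g^*)+b\big)+d_{s_2}^2/s_2.\tag{21}$$

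**Estimation of $T_2$.** Split $\hat m-m^*$ along the same chain. The first piece is bounded by (20). The second satisfies $\|\hat A^{-1/2}U(m'-m'')\|^2\le d_{s_2}^2/s_2$.

For the third, let $v=\|A_*^{-1/2}U(m''-m^*)\|$. We have $v\le1$ because $\|u\|\le1$ in $\mathcal U$. By (18),

$$\|\hat A^{-1/2}U(m''-m^*)\|\le(1+T_1)v\le v+T_1,$$

and (20) bounds $v^2$. Hence $T_2^2$ also obeys the bound (21).

**Estimation of the degrees of freedom.** The posterior covariance of $Uf_{E+1}$ is $\sigma^2UK^*U^\top A_*^{-1}$. Its trace is $\sigma^2\mathrm{df}(g^*)$, so (10) gives

$$\sigma^2\mathrm{df}(g^*)\le2.2\,n_2\mathrm{ER}^*.$$

Next, $\mathrm{df}(g)$ is the sum of $\varphi(x)^2$ over the singular values $x$ of $UK^{1/2}$, where $\varphi(x)=x/\sqrt{x^2+\sigma^2}$. The function $\varphi$ is $1/\sigma$-Lipschitz. By Fact C.2,

$$\sqrt{\mathrm{df}(g')}\le\sqrt{\mathrm{df}(g'')}+\sqrt{2n_2}\,d_0/\sigma.$$

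Since $\hat K\preceq2K'$ and $K''\preceq2K^*$, monotonicity of eigenvalues gives $\mathrm{df}(\hat g)\le2\,\mathrm{df}(g')$ and $\mathrm{df}(g'')\le2\,\mathrm{df}(g^*)$. Therefore

$$\mathrm{df}(\hat g)\le8\,\mathrm{df}(g^*)+8n_2d_0^2/\sigma^2.$$

**Proof of (a).** Substituting these bounds into (19) gives

$$\mathbb E_T\|\hat f_{\rm fr}-f^{\rm or}\|_{E+1}^2\lesssim\alpha\mathrm{ER}^*+\alpha d_0^2+\frac{\sigma^2\alpha b}{n_2}+d_{s_2}^2 .$$

We have $\alpha\le1$ and $\alpha^2k\le\alpha D\lesssim H/E$, so (17) gives $\alpha d_0^2\lesssim\eta^2$. We also have $n_2\ge\kappa(D+t)$ and $b\le4\kappa H/n_1$, so $\sigma^2\alpha b/n_2\lesssim\eta^2$. Thus

$$\mathbb E_T\|\hat f_{\rm fr}-f^{\rm or}\|_{E+1}^2\lesssim\alpha\mathrm{ER}^*+\sigma^2\mathrm{RE}.\tag{22}$$

The difference $\hat f_{\rm fr}-f^{\rm or}$ lies in $W$. Hence (10) and (6) give (a).

**Proof of (b).** If $n_2<n_1\sqrt E$, then $\mathrm{RE}\le2H/n_2$. If $n_2<2\kappa H$, then (11) gives

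$$\mathrm{RE}\le\frac{3H}{2n_1E}+\frac k{2n_1}\le\frac1{2\kappa}\le\frac H{n_2}.$$

In both cases $\hat f=\hat f_{\rm fr}$, and (a) implies (b).

Now let $n_2\ge\max\{n_1\sqrt E,2\kappa H\}$. By a union bound, except with probability $\delta$, the target inputs satisfy (10) on every $V+V^*$ with $V\in\mathcal V$. Put $r=f_{E+1}-\Pi f_{E+1}$. By Markov's inequality, except with probability $\delta$,

$$\mathbb E_T\|r\|_{E+1}^2\le\frac{\sigma^2H}{n_1E+n_2}.$$

Write $|f|=\|f(X)\|$, and let $z$ be the target noise vector. Let $P_V$ project onto $\{f(X):f\in V+V_0\}$. Optimality of $\tilde f$ shows that $h=\tilde f-\Pi f_{E+1}$ satisfies $|h|^2\le2\langle z+r(X),h(X)\rangle$. Consequently

$$\beta:=|\tilde f-f^{\rm or}|\le3|r|+\zeta,\qquad\zeta:=2\max_{V\in\mathcal V}\|P_Vz\|+|f_{E+1}-f^{\rm or}|.$$

Each of the $|\mathcal V|+1\le\exp(H)$ vectors in $\zeta$ is centered Gaussian, with covariance $\preceq\sigma^2I$ of rank at most $2D$. Fact C.3 and a union bound give

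$$\mathbb P_T\big(\zeta^2>72\sigma^2H+36\sigma^2v\big)\le\exp(-v)\quad\text{for all }v\ge0.$$

Put $\varrho=24\sigma\sqrt H$. On $\{\zeta>\varrho/2\}$ we have $\zeta^2\le2(\zeta^2-72\sigma^2H)$. Hence $\mathbb E_T[\zeta^2\mathbf 1\{\zeta>\varrho/2\}]\le72\sigma^2$. Considering the cases $\zeta\le3|r|$ and $\zeta>3|r|$ also gives

$$\beta\,\mathbf 1\{\beta>\varrho\}\le6|r|+2\zeta\,\mathbf 1\{\zeta>\varrho/2\}.$$

Let $a=|\hat f_{\rm fr}-f^{\rm or}|$. Rule (9) switches to $\tilde f$ exactly when $|\hat f_{\rm fr}-\tilde f|>2\varrho$. There are three cases.

- If $\beta\le\varrho$ and there is no switch, the error $|\hat f-f^{\rm or}|$ equals $a\le3\varrho$.
- If $\beta\le\varrho$ and there is a switch, the error equals $\beta\le\varrho\le a$.
- If $\beta>\varrho$, the error is at most $\beta+2\varrho\le3\beta$.

Thus $|\hat f-f^{\rm or}|\le\min\{a,3\varrho\}+3\beta\,\mathbf 1\{\beta>\varrho\}$. Together with (22), this gives

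$$\mathbb E_T\|\hat f-f^{\rm or}\|^2_{E+1}\lesssim\min\Big\{\alpha\mathrm{ER}^*+\sigma^2\mathrm{RE},\ \frac{\sigma^2H}{n_2}\Big\}+\frac{\sigma^2H}{n_1E+n_2}+\frac{\sigma^2}{n_2}.$$

Since $n_2\ge n_1\sqrt E$ and $k\ge1$, we have $1/n_2\le\mathrm{RE}$. So each of the last two terms is at most $\sigma^2\min\{\mathrm{RE},H/n_2\}$. Now (10) and (6) give (b). The total failure probability is at most $11\delta$. ∎

### A.4 Proofs of the lemmas

**Proof of Lemma A.2.** Consider the set

$$\mathcal Z=\{\tilde Z:\ \tilde Z\mathbf 1=0,\ \tilde ZF^\top=0,\ \tilde Z\tilde Z^\top=NI\}.$$

For $\tilde Z\in\mathcal Z$ all cross terms vanish, so $\mathcal M(F+\sqrt s\tilde Z)=(m_F,(K_F+sI)^{1/2})$. By (13), the error in the lemma is at most $\sqrt{2s/N}\operatorname{dist}(Z,\mathcal Z)$, where the distance is in Frobenius norm.

Let $P$ project onto a $(w+1)$-dimensional subspace of $\mathbb R^N$ that contains $\mathbf 1$ and the rows of $F$. The matrix $Z'=Z(I-P)$ has full row rank almost surely, and $\tilde Z=\sqrt N(Z'Z'^\top)^{-1/2}Z'$ belongs to $\mathcal Z$. Moreover,

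$$\|Z-\tilde Z\|_F^2=\|ZP\|_F^2+\|(Z'Z'^\top)^{1/2}-\sqrt NI\|_F^2\le\|ZP\|_F^2+\tfrac1N\|Z'Z'^\top-NI\|_F^2.$$

The matrix $Z'Z'^\top$ is Wishart with $N-w-1$ degrees of freedom. The right side therefore has expectation

$$w(w+1)+\tfrac1N\big[(N-w-1)w(w+1)+w(w+1)^2\big]=2w(w+1)\le4w^2.$$

The distance to a set is $1$-Lipschitz, so Fact C.3 completes the proof. ∎

**Proof of Lemma A.3.** Let $\Xi=[\xi_1,\dots,\xi_E]$, and let $\Xi_{S^c}$ consist of the columns outside $S$. Put $\ell=D+t+b\log(\mathrm eE/b)$, where the last term is zero if $b=0$. Apply Fact C.3, with a union bound over the at most $(\mathrm eE/b)^b$ sets of size $b$. With probability at least $1-4\delta$,

$$\|\Xi\mathbf 1\|^2+\|\Xi\Xi^\top-EI\|^2\lesssim E(D+t),\qquad\max_{|S^c|\le b}\|\Xi_{S^c}\|^2\lesssim\ell.$$

For $N=|S|\ge E/2$,

$$u_S=\frac{\Xi\mathbf 1}N-\frac{\Xi_{S^c}\mathbf 1}N,\qquad M_S-I=\frac{\Xi\Xi^\top-EI}N-\frac{\Xi_{S^c}\Xi_{S^c}^\top-|S^c|I}N-u_Su_S^\top.$$

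The ratio $\ell/E$ is as small as we wish when $C_0$ is large. This gives $\|u_S\|\le1$ and $\|M_S-I\|\le1/2$.

To check (7), let $\|L\|\le1$. The first terms of the two decompositions contribute $O(\|L\|_F^2(D+t)/E)$. For the second terms, $\Xi_{S^c}$ has rank at most $\min\{b,D\}$, so

$$\|\Xi_{S^c}\mathbf 1\|^2+\|\Xi_{S^c}\Xi_{S^c}^\top-|S^c|I\|_F^2\lesssim b\ell+\min\{b,D\}\ell^2+b^2D\lesssim bE(D+t).$$

The last step uses $D+t\le E$ and $b\log^2(\mathrm eE/b)\le2E$. These terms therefore contribute $O(b(D+t)/E)$. Finally, $\|Lu_Su_S^\top\|_F\le\|Lu_S\|$. This proves (7) with a constant $C_1$ that does not grow with $C_0$. ∎

**Proof of Lemma A.4.** By congruence invariance, assume $A'=I$. Then $\|A-I\|\le1$ and $\|A-I\|_F\le\sqrt2\,\mathsf J(A,I)$. Since $|\nu^{-1/2}-1|\le|\nu^{-1/2}-\nu^{1/2}|$ for $\nu>0$, we also have $\|B^{-1/2}-I\|_F\le\mathsf J(I,B)$. Hence

$$\mathsf J(A,B)\le\sqrt2\big(\|(A-I)B^{-1/2}\|_F+\mathsf J(I,B)\big)\le\sqrt2\big(\|A-I\|_F+2\mathsf J(I,B)\big)\le2\mathsf J(A,I)+3\mathsf J(I,B).\qquad∎$$

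## B Lower bound

This appendix proves Theorem 3.6.

### B.1 The class and two reductions

Let $\Omega=\{1,\dots,\lfloor\exp(H/2)\rfloor\}$. The input is standard Gaussian, with one block $x^{(0)}\in\mathbb R^{D-k}$ and one block $x^{(\omega)}\in\mathbb R^k$ for each $\omega\in\Omega$. Put

$$\phi_\omega(x)=(x^{(\omega)},x^{(0)}),\qquad\Phi=\{R\phi_\omega:\omega\in\Omega,\ R\text{ orthogonal}\}.$$

There are $|\Omega|$ spans, and Fact C.3 gives Assumption 3.2 with a universal $\kappa$. After a rotation of the features, each instance below has a diagonal covariance and a mean supported on the content features.

First, it suffices to find an instance with $\mathbb P(\|\hat f-f^{\rm or}\|_p^2\ge v)\ge1/2$ for $v$ of the claimed order. In that case the $\mathbb P_T$-probability of this event is at least $1/4$ with probability at least $1/3$. By (6), the gap is then at least $v/8$.

Second, the claimed bound is at most a constant times the largest of

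$$v_1=\frac{\sigma^2H}{n_1E+n_2},\qquad v_2=\sigma^2\min\Big\{\frac{n_2H}{n_1^2E},\frac1{n_1}\sqrt{\frac{kH}E},\frac H{n_2}\Big\},\qquad v_3=\frac{\sigma^2D^2}{n_2E}.$$

We give one instance for each. If $n_2>n_1$, then $v_3\lesssim v_1$, so the third is needed only for $n_2\le n_1$.

Let $G=\phi^*(X)^\top\phi^*(X)$ be the target Gram matrix. With probability at least $0.99$,

$$\tfrac12n_2I\preceq G\preceq2n_2I.\tag{23}$$

When $\mu=0$, the oracle coefficient $\theta^{\rm or}$ is Gaussian given $X$. On (23) its covariance satisfies

$$\Lambda(\Lambda+\sigma^2G^{-1})^{-1}\Lambda\succeq\Lambda^2\big(\Lambda+2\sigma^2n_2^{-1}I\big)^{-1}.\tag{24}$$

### B.2 Unknown representation

Take $\phi^*=\phi_\omega$ with $\omega$ uniform on $\Omega$. Let $\Lambda_{22}=\lambda'I$, with $\lambda'$ larger than both $\sigma^2/n_1$ and $\|\Lambda_{11}\|$. Then (4) holds.

Let $\mathbb P_\omega$ be the law of the data, and let $\mathbb P_0$ be the law with all content coefficients equal to zero. We will ensure $\mathrm{KL}(\mathbb P_\omega\|\mathbb P_0)\le H/100$. To bound this divergence we may reveal the environmental coefficients, which can only increase it. Since $|\Omega|\ge54$ and $\log|\Omega|\ge H/3$, Fact C.4 then shows that every guess $\hat\omega$ is wrong with probability at least $3/4$.

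Let $\Pi_\omega$ be the $L^2(p)$ projection onto linear functions of $x^{(\omega)}$, and take $\hat\omega\in\operatorname{argmax}_{\omega'}\|\Pi_{\omega'}\hat f\|_p$. If $\hat\omega\ne\omega$, then $\Pi_{\hat\omega}f^{\rm or}=0$, so

$$\|\hat f-f^{\rm or}\|_p\ge\|\Pi_{\hat\omega}\hat f\|_p\ge\|\Pi_\omega\hat f\|_p\ge\|\Pi_\omega f^{\rm or}\|_p-\|\hat f-f^{\rm or}\|_p.$$

Thus $\|\hat f-f^{\rm or}\|_p\ge\frac12\|\Pi_\omega f^{\rm or}\|_p$ with probability at least $3/4$. It remains to bound $\|\Pi_\omega f^{\rm or}\|_p$ from below with probability at least $3/4$. Averaging then yields a fixed $\omega$ with the required property.

**Instance I (invariant features).** Let $\Lambda_{11}=0$, and let the content mean satisfy $\|\theta^*\|^2=v_1/50$. The divergence is at most $(n_1E+n_2)\|\theta^*\|^2/(2\sigma^2)=H/100$. The oracle knows the content coefficients, so $\|\Pi_\omega f^{\rm or}\|_p^2=v_1/50$.

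**Instance II (approximately shared features).** Let $\mu=0$ and $\Lambda_{11}=\sigma^2\ell I_k$, where

$$\ell=\frac1{100}\min\Big\{\frac1{n_1}\sqrt{\frac H{kE}},\ \frac H{kn_2}\Big\}.$$

Consider an environment with $n\ge k+1$ samples and content design $X_\omega\in\mathbb R^{n\times k}$. Let $\nu_i$ be the eigenvalues of $\ell X_\omega^\top X_\omega$. Its contribution to the divergence is at most

$$\tfrac12\mathbb E\sum_i\big(\nu_i-\log(1+\nu_i)\big)\le\min\big\{\tfrac12nk\ell,\ \tfrac14nk(n+k+1)\ell^2\big\}\le\tfrac k2\min\{n\ell,n^2\ell^2\}.$$

The total is at most $\frac k2(En_1^2\ell^2+n_2\ell)\le H/100$. By (23), (24) and Fact C.5, with probability at least $0.9$,

$$\|\Pi_\omega f^{\rm or}\|_p^2\gtrsim\sigma^2k\min\{\ell,n_2\ell^2\}\gtrsim v_2.$$

The last step follows by substituting each of the two possible values of $\ell$ and using $H\ge k$.

**Frozen estimators.** Let $\hat\omega$ be the index of the selected span. If $\hat\omega\ne\omega$, then $\Pi_\omega\hat f=0$, and the error is at least $\|\Pi_\omega f^{\rm or}\|_p$. Only the source data now enter Fano's inequality. We may therefore take $\|\theta^*\|^2=\sigma^2H/(50n_1E)$ in Instance I and $\ell=\sqrt{H/(kE)}/(100n_1)$ in Instance II. These choices give the two terms of $\sigma^2\mathrm{RE}$.

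### B.3 Unknown meta-distribution

**Instance III.** Let $n_2\le n_1$, $\phi^*=\phi_1$ and $s=4\sigma^2/n_2$. Split $\mathbb R^D$ into blocks of sizes $D_1=\lceil D/2\rceil$ and $D_2=\lfloor D/2\rfloor$. Draw $B\in\mathbb R^{D_1\times D_2}$ with independent $\mathcal N(0,1/E)$ entries. Set

$$\theta^{*e}=\sqrt s\,(\zeta_e+B\psi_e,\ \psi_e),$$

where $\zeta_e,\psi_e$ are independent standard Gaussian vectors. Given $B$, the covariance $\Lambda_B$ satisfies

$$s\Lambda_B^{-1}=\begin{pmatrix}I&-B\\-B^\top&I+B^\top B\end{pmatrix}.$$

Put $Q=EI+\sum_{e\le E+1}\psi_e\psi_e^\top$. By Fact C.3, with probability at least $0.97$ we have (23), $\|B\|\le1$ and $Q\preceq5EI$. When $\|B\|\le1$, we have $\Lambda_B\succeq\frac s4I\succeq\frac{\sigma^2}{n_1}I$, so (4) holds.

Let $h=(h_1,h_2)$ be the coefficient vector of the $L^2(p)$ projection of $\hat f$ onto $V_{\phi_1}$. Then $\|\hat f-f^{\rm or}\|_p\ge\|h-\theta^{\rm or}\|$. The oracle solves

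$$(\Lambda_B^{-1}+\sigma^{-2}G)\theta^{\rm or}=\sigma^{-2}\phi_1(X)^\top y.$$

Hence the first block of $s(\Lambda_B^{-1}+\sigma^{-2}G)(h-\theta^{\rm or})$ equals $a-Bh_2$, where

$$a=h_1+s\sigma^{-2}\big(Gh-\phi_1(X)^\top y\big)_1 .$$

On the event above, $\|s(\Lambda_B^{-1}+\sigma^{-2}G)\|\le12$. Therefore $\|h-\theta^{\rm or}\|\ge\|a-Bh_2\|/12$.

Condition on all $\theta^{*e}$, all data and the estimator's randomness. This fixes $a$, $h$ and $Q$. Given the coefficients, the data are independent of $B$. By Gaussian conjugacy, the rows of $B$ are conditionally independent Gaussian vectors with covariance $Q^{-1}$. By Fact C.5, except with probability $0.06$,

$$\|a-Bh_2\|^2\ge D_1\,h_2^\top Q^{-1}h_2/1000.$$

It follows that $\|h-\theta^{\rm or}\|\ge\gamma\|h_2\|$, where $\gamma=\sqrt{D/E}/1200\le1$. Since $\|h_2\|\ge\|\theta^{\rm or}_2\|-\|h-\theta^{\rm or}\|$,

$$\|h-\theta^{\rm or}\|\ge\tfrac\gamma2\|\theta_2^{\rm or}\|.$$

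Finally, condition on $B$ and $X$, with $\|B\|\le1$ and (23). By (24), $\theta^{\rm or}$ has covariance $\succeq(s/12)I$. Fact C.5 gives $\|\theta_2^{\rm or}\|^2\gtrsim sD$, except with probability $0.06$.

With probability at least $0.85$, we thus have both $\|B\|\le1$ and $\|\hat f-f^{\rm or}\|_p^2\gtrsim sD^2/E\gtrsim v_3$. Some fixed $B$ with $\|B\|\le1$ therefore gives this error with probability at least $1/2$. This completes the proof of Theorem 3.6. ∎

## C Technical ingredients

**Fact C.1 (Araki and Yamagami, 1981).** For real matrices $Y,Y'$ of the same size,

$$\|(YY^\top)^{1/2}-(Y'Y'^\top)^{1/2}\|_F\le\sqrt2\,\|Y-Y'\|_F.$$

**Fact C.2 (Mirsky, 1960).** The ordered singular values satisfy $\sum_i(\sigma_i(Y)-\sigma_i(Y'))^2\le\|Y-Y'\|_F^2$.

**Fact C.3 (Gaussian concentration; see Davidson and Szarek, 2001).** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\sqrt{2\tau}$ with probability at most $\exp(-\tau)$. For a standard Gaussian $n\times m$ matrix $Z$ with $n\ge m$, each of the inequalities

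$$\sigma_{\max}(Z)\le\sqrt n+\sqrt m+\sqrt{2\tau},\qquad\sigma_{\min}(Z)\ge\sqrt n-\sqrt m-\sqrt{2\tau}$$

fails with probability at most $\exp(-\tau)$.

**Fact C.4 (Fano's inequality).** If $\omega$ is uniform on $\Omega$ and $\mathbb P_0$ is any law, then every guess $\hat\omega$ satisfies

$$\mathbb P(\hat\omega=\omega)\le\frac{\max_{\omega'}\mathrm{KL}(\mathbb P_{\omega'}\|\mathbb P_0)+\log2}{\log|\Omega|}.$$

**Fact C.5 (Small balls).** Let $\zeta\in\mathbb R^m$ be Gaussian with any mean and with covariance $\succeq vI$. Then $\mathbb P(\|\zeta\|^2<vm/1000)\le0.06$.

*Proof.* The case $v=0$ is trivial. Otherwise the Gaussian integral gives $\mathbb E\exp(-500\|\zeta\|^2/v)\le1001^{-m/2}$. By Markov's inequality, the probability is at most $(\mathrm e/1001)^{m/2}\le0.06$. ∎
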